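\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\sK}{\mathsf K}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Inductive Matrix Completion:\\ No Bad Local Minima Near the Information Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inductive matrix completion (IMC) seeks an $n\times n$ matrix of rank $r$, given some of its entries and $d$ features for each row and column. Zilber and Nadler proved that its factorized least squares objective has no bad local minima once order $d^2\log n$ entries are observed, although there are only order $rd$ unknowns. For incoherent matrices and features we prove three results:
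(i) order $rd(\log n+\log d\log\log d)$ entries rule out all incoherent bad local minima of the same objective, regardless of the condition number, by a theorem that contains theirs as a special case;
(ii) with the usual regularizers, order $\kappa^2rd\log n$ entries rule out all bad local minima, where $\kappa$ is the condition number;
and (iii) without regularization, coherent bad local minima can persist up to order $d^2$ entries, and they appear almost exactly where (i) ceases to apply.
To our knowledge, (i) and (ii) are new even for standard matrix completion, whose known landscape guarantees are quadratic in the rank.
\end{abstract}

\section{Introduction}
In inductive matrix completion (IMC), a few entries of a rank-$r$ matrix $X^*\in\R^{n_1\times n_2}$ are observed, together with feature matrices $A\in\R^{n_1\times d_1}$ and $B\in\R^{n_2\times d_2}$ such that $X^*=AM^*B^\top$ for an unknown $M^*$. The model is used in recommender systems and multi-label learning \cite{JD13,XJZ13}, and it reduces to standard matrix completion when $A,B$ are identity matrices. Write $n=\max\{n_1,n_2\}$ and $d=\max\{d_1,d_2\}$. The features lower the number of unknowns from order $rn$ to order $rd$.

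A common approach is to write $M=UV^\top$ and fit the observed entries by local search. It is therefore important to know whether this nonconvex problem has bad local minima. Zilber and Nadler \cite[Theorem~3.1]{ZN22} proved that it has none if $A,B$ are $\mu$-incoherent and order $\mu^2d_1d_2\log n$ entries are observed. With that many entries, however, $M^*$ is already determined by linear least squares, and its low rank saves nothing. Other landscape guarantees either scale with $r^2$ or need stronger assumptions on the features, see Table~\ref{tab}.

\renewcommand{\arraystretch}{1.35}
\begin{table}[t]
\caption{Landscape guarantees for a $\nu$-incoherent $n\times n$ matrix of rank $r$ and condition number $\kappa$, with $\mu$-incoherent features of dimension $d$. Here $K=\mu\nu rd$ and $\ell\leq\min\{\log 2r,\log\log 16K\}$. Details are in Section~\ref{sec:compare}.}
\label{tab}
\centering\small
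\begin{tabular}{ccccc}
\hline
Result & $|\Omega|\gtrsim\ldots$ & Features & Regularized? & Points covered\\
\hline
\cite{ZN22} & $\mu^2d^2\log n$ & incoherent & no & all\\
\cite{CLM22} & $n(\nu r\log n+\kappa^2\nu^2r^2)$ & arbitrary & yes & all\\
\cite{YM26} & $\kappa^2\mu\nu^2r^2d\log n$ & incoherent & yes & incoherent, near $M^*$\\
\cite{McR26} & $rd\log d$ & sub-Gaussian & optional & all\\
\hline
Theorem~\ref{thm:main} & $K(\log n+\ell\log K)$ & incoherent & no & incoherent\\
Theorem~\ref{thm:reg} & $\kappa^2K\log n$ & incoherent & yes & all\\
\hline
\end{tabular}
\end{table}

This paper describes the landscape between $rd$ and $d^2$ observations.
First, we replace the factor $\mu^2d_1d_2$ of \cite{ZN22} by an effective dimension, determined by the coherence of $X^*$ and of the critical point in question (Theorem~\ref{thm:main}). It never exceeds $\mu^2d_1d_2$, and it is of order $rd$ for incoherent matrices. The guarantee does not involve the condition number. It rests on a restricted isometry property (RIP) for differences of incoherent matrices (Theorem~\ref{thm:rip}).

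Second, we show that with the regularizers of \cite{GJZ17}, the entire landscape is benign at a sample size linear in $rd$ (Theorem~\ref{thm:reg}). For well-conditioned matrices this sample size is optimal, including its logarithmic factor.

Third, we prove that one must either regularize or restrict the critical points (Theorem~\ref{thm:lower}). Even for an incoherent rank-one $X^*$, the unregularized objective can have bad local minima with order $d^2$ random observations.

\medskip
{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The nonzero singular values of $X^*$ are $\sigma_1^*\geq\dots\geq\sigma_r^*$, and $\kappa=\sigma_1^*/\sigma_r^*$. The orthogonal projectors onto the column and row spaces of $M$ are $P_M$ and $Q_M$, and $x_+=\max\{x,0\}$. The letters $C,c$ and the symbols $\lesssim,\gtrsim$ involve only absolute positive constants, while $C_\delta$ may depend on $\delta$. We assume $n\geq2$.

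\section{Problem Formulation}\label{sec:problem}
Throughout, $A$ and $B$ are fixed matrices with orthonormal columns, and $X^*=AM^*B^\top$ is fixed and has known rank $r$. Its entries are observed without noise on a uniformly random set $\Omega\subseteq[n_1]\times[n_2]$ of size $|\Omega|=m$. Let $a_i=\sqrt{n_1}A^\top e_i$ and $b_j=\sqrt{n_2}B^\top e_j$ be the rescaled rows of $A$ and $B$. As in \cite{ZN22}, the features are assumed to be $\mu$-incoherent:
\[
\|a_i\|^2\leq\mu d_1,\qquad \|b_j\|^2\leq\mu d_2\qquad\text{for all }i,j.
\]
Let $\E$ denote the average over all pairs $(i,j)$, and $\E_\Omega$ the average over $\Omega$. The operator $\cA(M)=m^{-1/2}(a_i^\top Mb_j)_{(i,j)\in\Omega}$ satisfies $\|\cA(M)\|^2=\E_\Omega(a_i^\top Mb_j)^2$, whereas $\E(a_i^\top Mb_j)^2=\|M\|_F^2$. For $U\in\R^{d_1\times r}$ and $V\in\R^{d_2\times r}$, the IMC objective is
\begin{equation}\label{eq:f}
f(U,V)=\frac{n_1n_2}{m}\sum_{(i,j)\in\Omega}(AUV^\top B^\top-X^*)_{ij}^2=\|\cA(UV^\top-M^*)\|^2 .
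\end{equation}
A critical point is a \emph{strict saddle} if its Hessian has a negative eigenvalue.

\begin{definition}
The \emph{effective dimension} of $M\in\R^{d_1\times d_2}$ is
\[
\sK(M)=\mu\max\Big\{d_2\max_i\|P_Ma_i\|^2,\ d_1\max_j\|Q_Mb_j\|^2\Big\}.
\]
\end{definition}

Every matrix has $\sK(M)\leq\mu^2d_1d_2$. A rank-$r$ matrix $AMB^\top$ is $\nu$-incoherent in the usual sense exactly when $\|P_Ma_i\|^2\leq\nu r$ and $\|Q_Mb_j\|^2\leq\nu r$ for all $i,j$. Both quantities average to $r$, so in this case
\begin{equation}\label{eq:Krange}
\mu rd\leq\sK(M)\leq\mu\nu rd .
\end{equation}

\section{No Bad Local Minima Guarantee}
Our main result is the following. It is proven in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $\sK(M^*)\leq K\leq\mu^2d_1d_2$, and suppose that
\begin{equation}\label{eq:m}
|\Omega|\geq CK(\log n+\ell\log K),\qquad
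\ell=\min\Big\{\log 2r,\ \log\log 16K,\ \frac{\mu^2d_1d_2}{K}\Big\}.
\end{equation}
With probability at least $1-2n^{-2}$, every critical point $(U,V)$ of \eqref{eq:f} with $\sK(UV^\top)\leq K$ satisfies $UV^\top=M^*$ or is a strict saddle.
\end{theorem}

For $K=\mu^2d_1d_2$, the conditions on $M^*$ and on $UV^\top$ hold automatically and $\ell\leq1$. This is the theorem of \cite{ZN22}. At the other end, if $X^*$ is $\nu$-incoherent, then $K=\min\{\mu\nu rd,\mu^2d_1d_2\}$ covers all $\nu$-incoherent critical points, however ill-conditioned or distant from $M^*$. When $r$ is bounded, or when $\log n\geq\log K\log\log16K$, the requirement is $|\Omega|\gtrsim K\log n$, which cannot be improved (Remark~\ref{rem:log}).

The restriction on the critical points can be dropped if the features have bounded fourth moments. The next statement, also proven in Appendix~\ref{app:main}, is an IMC counterpart of \cite[Theorem~1.4]{McR26}.

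\begin{proposition}\label{prop:kurt}
Suppose that $X^*$ is $\nu$-incoherent, and that $\E(a_i^\top x)^4\leq h$ and $\E(b_j^\top y)^4\leq h$ for all unit vectors $x,y$. If $|\Omega|\geq C\mu(\nu+h)rd\log n$, then with probability at least $1-2n^{-2}$, every critical point of \eqref{eq:f} satisfies $UV^\top=M^*$ or is a strict saddle.
\end{proposition}

\subsection{An RIP for differences of incoherent matrices}
The proof in \cite{ZN22} shows that $\cA$ is a near isometry on all of $\R^{d_1\times d_2}$, which is impossible when $|\Omega|<d_1d_2$. We use the following substitute, proven in Appendix~\ref{app:rip}. Let $T=\{L:(I-P_{M^*})L(I-Q_{M^*})=0\}$ be the tangent space at $M^*$.

\begin{theorem}\label{thm:rip}
Let $\delta\in(0,1)$, and assume the conditions of Theorem~\ref{thm:main} with $C_\delta$ in place of $C$. With probability at least $1-2n^{-2}$, for all $L\in T$ and all $M$ of rank at most $r$ with $\sK(M)\leq K$,
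\[
\big|\|\cA(M-M^*+L)\|^2-\|M-M^*+L\|_F^2\big|\leq\delta\big(\|M-M^*\|_F^2+\|L\|_F^2\big).
\]
\end{theorem}

The difficult part of $M-M^*$ is the one orthogonal to $T$. Earlier landscape analyses \cite{CL19,CLM22} control it through the spectral norm of the centered sampling mask, and this produces their factor $r^2$. We instead encode the matrix, at increasing accuracy, by short lists of entries, and take a union bound over the lists. A log-determinant potential bounds their lengths. To avoid the condition number, each dyadic band of singular values gets its own potential. Combining the bands costs the factor $\ell$.

\section{A Global Guarantee with Regularization}
For $\alpha,\lambda>0$, consider
\begin{equation}\label{eq:F}
F(U,V)=f(U,V)+\tfrac14\|U^\top U-V^\top V\|_F^2
+\lambda\,\E\big[(\|U^\top a_i\|-\alpha)_+^4+(\|V^\top b_j\|-\alpha)_+^4\big].
\end{equation}
When $A,B$ are identity matrices, this is the objective of Ge, Jin and Zheng \cite{GJZ17} up to normalization. Its row penalty goes back to \cite{GLM16}. The following theorem is proven in Appendix~\ref{app:reg}.

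\begin{theorem}\label{thm:reg}
Let $X^*$ be $\nu$-incoherent, $\alpha^2\geq\nu r\sigma_1^*$ and $0<\lambda\leq c\sigma_r^*/\alpha^2$. Suppose that $|\Omega|\geq C\mu d(\kappa/\lambda)\log n$. With probability at least $1-2n^{-2}$, every critical point of \eqref{eq:F} is a global minimum with $UV^\top=M^*$, or has a Hessian eigenvalue at most $-\sigma_r^*/10$. In particular, if $\alpha$ and $\lambda$ are within constant factors of their bounds, it suffices that
\[
|\Omega|\gtrsim\kappa^2\mu\nu rd\log n .
\]
\end{theorem}

The proof discards the rows and columns on which $(U,V)$ is large, and shows that the penalty makes up for them. This is possible because outside $T$ only a lower bound on $\|\cA(\cdot)\|$ is needed.

\subsection{Comparison to prior art}\label{sec:compare}
For this comparison let $n_1=n_2$ and $d_1=d_2$.

\textbf{Regularized landscapes} \cite{GLM16,GJZ17,CL19,CLM22}. The best bound we know is $|\Omega|\gtrsim n(\nu r\log n+\kappa^2\nu^2r^2)$. Chen and Li \cite{CL19} proved it for positive semidefinite matrices, and Chen, Li and Ma \cite{CLM22} extended it to a setting that includes IMC. It does not improve when $d\ll n$. For standard completion, where $d=n$ and $\mu=1$, Theorem~\ref{thm:reg} needs $\kappa^2\nu rn\log n$ entries. This is fewer whenever $\nu r\gg\log n$, and for bounded $\kappa$ it matches the lower bound of \cite{CT10}. Their bound remains smaller in standard completion when $\nu r\ll\log n$ and $\kappa$ is large.

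\textbf{Landscapes without RIP} \cite{McR26}. McRae showed that an upper isometry bound is needed only on $T$, provided a lower bound holds for all low rank errors. He deduced a benign landscape from order $rd\log d$ sub-Gaussian rank-one measurements, and also treated noise and overparametrization. As his Remark~1.8 explains, the lower bound fails for matrix completion, which he leaves open. Theorems~\ref{thm:main} and~\ref{thm:reg} include that case, in the noiseless setting.

\textbf{Guarantees for specific algorithms.} Nuclear norm minimization solves IMC from order $\mu\nu rd$ entries up to logarithms \cite{XJZ13,Che15}. Yang and Ma \cite{YM26} analyze projected gradient descent from a spectral initialization, with $|\Omega|\gtrsim\kappa^2\mu\nu^2r^2d\log n$. Theorem~\ref{thm:reg} saves a factor $\nu r$ over this and is global. For standard completion, specially initialized or staged nonconvex methods now achieve nearly optimal \cite{CLY26} and optimal \cite{Har26} sample sizes. These results follow particular iterates and do not describe the other critical points.

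\section{Sharpness of the Guarantees}
The next theorem, proven in Appendix~\ref{app:lower}, shows that the condition $\sK(UV^\top)\leq K$ cannot be removed from Theorem~\ref{thm:main}. Like the examples of \cite{YZLS22} for designed observation patterns, it exploits sets of rows and columns with no observation between them. Here the pattern is uniformly random.

\begin{theorem}\label{thm:lower}
Let $n_1=n_2=n$ be a multiple of $2qr$, and let $d_1=d_2=q+r$. There are $2$-incoherent features and a $2$-incoherent rank-$r$ matrix $X^*$, with any prescribed nonzero singular values, for which the following holds. If $12qr\log n\leq m\leq q^2/64$, then with probability at least $1-2n^{-2}$, the objective \eqref{eq:f} has a local minimum $(U,V)$ with
\[
f(U,V)=f(0,0)>0\qquad\text{and}\qquad \sK(UV^\top)\leq\frac{1024\,m}{\log(m/q)} .
\]
\end{theorem}

Thus the unrestricted conclusion of \cite{ZN22} needs order $d^2$ entries even for incoherent $X^*$. Now take $n=2qr$ and $m\geq q^{1.1}r$. Theorem~\ref{thm:main} excludes bad local minima of effective dimension below $cm/(\ell\log m)$, while Theorem~\ref{thm:lower} produces one below $Cm/\log m$. The threshold is therefore determined up to a constant for bounded rank, and up to a factor $\log\log m$ in general.

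\section{Summary and Discussion}
Once the number of observations exceeds $rd$ by logarithmic factors, every bad local minimum of IMC with an incoherent target is coherent. Such minima do occur, and for well-conditioned targets the standard regularizers remove them at the optimal sample size.

We do not know whether the factor $\ell$ in Theorem~\ref{thm:main} or the factor $\kappa^2$ in Theorem~\ref{thm:reg} is necessary. Noise and an overestimated rank are not treated here. It also remains open whether the Gauss-Newton iterates of \cite{ZN22} stay incoherent at these sample sizes, which would place them in the region covered by Theorem~\ref{thm:main}.

\begin{thebibliography}{YZLS22}\small
\bibitem[BIK26]{BIK26} W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
\bibitem[Bou14]{Bou14} J.~Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, LNM 2116, 2014.
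\bibitem[Che15]{Che15} Y.~Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem[Chr14]{Chr14} P.~Christiano. Online local learning via semidefinite programming. \emph{STOC}, 2014.
\bibitem[CL19]{CL19} J.~Chen and X.~Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{JMLR}, 2019.
\bibitem[CLM22]{CLM22} J.~Chen, X.~Li and Z.~Ma. Nonconvex matrix completion with linearly parameterized factors. \emph{JMLR}, 2022.
\bibitem[CLY26]{CLY26} J.-F.~Cai, X.~Lu and J.~You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
\bibitem[CT10]{CT10} E.~Cand\`es and T.~Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem[FS11]{FS11} R.~Foygel and N.~Srebro. Concentration-based guarantees for low-rank matrix reconstruction. \emph{COLT}, 2011.
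\bibitem[GJZ17]{GJZ17} R.~Ge, C.~Jin and Y.~Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. \emph{ICML}, 2017.
\bibitem[GLM16]{GLM16} R.~Ge, J.~D.~Lee and T.~Ma. Matrix completion has no spurious local minimum. \emph{NeurIPS}, 2016.
\bibitem[Har26]{Har26} E.~Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.
\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem[HR17]{HR17} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, LNM 2169, 2017.
\bibitem[JD13]{JD13} P.~Jain and I.~S.~Dhillon. Provable inductive matrix completion. arXiv:1306.0626, 2013.
\bibitem[McR26]{McR26} A.~D.~McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
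\bibitem[XJZ13]{XJZ13} M.~Xu, R.~Jin and Z.-H.~Zhou. Speedup matrix completion with side information: application to multi-label learning. \emph{NeurIPS}, 2013.
\bibitem[YM26]{YM26} Y.~Yang and C.~Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.
\bibitem[YZLS22]{YZLS22} B.~Yalcin, H.~Zhang, J.~Lavaei and S.~Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. \emph{AISTATS}, 2022.
\bibitem[ZN22]{ZN22} P.~Zilber and B.~Nadler. Inductive matrix completion: no bad local minima and a fast algorithm. arXiv:2201.13052, 2022.
\end{thebibliography}

\newpage
\appendix

\textbf{Additional notation.} We write $\ip{X,Y}=\Tr(X^\top Y)$, and $(X;Y)$ for $X$ stacked above $Y$. The \emph{midpoint gap} of a function $\Phi$ at $\theta,\theta'$ is $\frac12\Phi(\theta)+\frac12\Phi(\theta')-\Phi(\frac{\theta+\theta'}2)$. The sample size assumptions of the upper bounds imply $K\leq m\leq n^2$. The projection of $a_ib_j^\top$ onto $T$ has squared norm at most $\|P_{M^*}a_i\|^2\|b_j\|^2+\|a_i\|^2\|Q_{M^*}b_j\|^2$. Hence, if $K\geq\sK(M^*)$,
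\begin{equation}\label{eq:T}
(a_i^\top Lb_j)^2\leq2K\|L\|_F^2\qquad\text{for all }L\in T.
\end{equation}

\section{Proof of Theorem \ref{thm:rip} (RIP for Incoherent Differences)}\label{app:rip}

\subsection{An auxiliary lemma}
The following lemma turns a bounded, strongly convex potential into a uniform sampling bound. Encoding a function one amplitude level at a time is due to Bourgain \cite{Bou14} and Haviv and Regev \cite{HR17}. Charging all levels to one potential is the idea of Burstein, Iosevich and Krause \cite{BIK26}, who used entropy for Fourier matrices. We need a version for general potentials and truncated functions.

\begin{lemma}\label{lem:sample}
Let $\mathcal Z$ be a finite set, $\Theta$ a compact convex subset of a Euclidean space, and $\Phi:\Theta\to[0,H]$ continuous. For $z\in\mathcal Z$ and $k\in\{1,2,3\}$, let $g_{z,k}:\Theta\to\R$ be a continuous nondecreasing function of a linear functional. Let $u_\theta:\mathcal Z\to\R$ satisfy $u_\theta^2\leq H_0\leq H$. Assume that for all $\theta,\theta',z,k$,
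\begin{enumerate}
\item[(a)] the midpoint gap of $\Phi$ at $\theta,\theta'$ is at least $(g_{z,k}(\theta)-g_{z,k}(\theta'))^2$;
\item[(b)] $|u_\theta(z)-u_{\theta'}(z)|\leq\sum_{k=1}^3|g_{z,k}(\theta)-g_{z,k}(\theta')|$.
\end{enumerate}
Let $\Omega$ be a uniform $m$-subset of $\mathcal Z$, $\delta\in(0,1)$ and $t\geq1$. With probability at least $1-4e^{-t}$, for all $\theta\in\Theta$,
\begin{equation}\label{eq:sample}
|\E_\Omega u_\theta^2-\E u_\theta^2|\leq\delta\,\E u_\theta^2+C_\delta\frac{H\log 2m+H_0t}{m},
\end{equation}
where $\E$ is the average over $\mathcal Z$.
\end{lemma}

\begin{proof}
Let $N=|\mathcal Z|$, $\eta=\delta/14$, and $\epsilon_l=\sqrt{H_0}(1+\eta)^{-l}$ for $l\geq0$.

\emph{Step 1: encoding.} Fix $\theta$. We maintain a compact convex set containing $\theta$, initially $\Theta$, and a minimizer $\hat\theta$ of $\Phi$ on this set, selected by a fixed rule. Process the levels $l=0,1,\dots$ in order. At level $l$, while there are $z,k$ and a sign $\varsigma$ with $\varsigma(g_{z,k}(\theta)-g_{z,k}(\hat\theta))\geq\eta\epsilon_l/3$, record $(z,k,\varsigma)$, intersect the current set with
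\[
\{\theta':\varsigma(g_{z,k}(\theta')-g_{z,k}(\hat\theta))\geq\eta\epsilon_l/3\},
\]
and update $\hat\theta$. The displayed set is closed and convex, and contains $\theta$. When no such triple remains, record a separator and denote the current $\hat\theta$ by $\theta_l$.

In each update, the midpoint of the old and new minimizers belongs to the old set, so its potential is at least the old minimum. By (a), the minimum of $\Phi$ increases by at least $2\eta^2\epsilon_l^2/9$. The number $t_l$ of updates at level $l$ is thus finite, and
\begin{equation}\label{eq:budget}
\sum_{l\geq0}t_l\epsilon_l^2\leq5H/\eta^2 .
\end{equation}
The point $\theta_l$ is determined by a word of length $s_l=\sum_{k\leq l}(t_k+1)$ in an alphabet of at most $7N$ symbols. By (b), $|u_{\theta_l}-u_\theta|\leq\eta\epsilon_l$ on $\mathcal Z$. The construction does not depend on $\Omega$.

\emph{Step 2: a union bound over words.} The set $E_l=\{|u_{\theta_l}|\geq(1+\eta)\epsilon_l\}$ satisfies
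\[
\{|u_\theta|\geq(1+2\eta)\epsilon_l\}\subseteq E_l\subseteq\{|u_\theta|\geq\epsilon_l\}.
\]
Put $\omega_l=\epsilon_l^2-\epsilon_{l+1}^2$ and $v=\sum_l\omega_l1_{E_l}$. Summing the telescoping series gives
\begin{equation}\label{eq:sandwich}
(1-6\eta)u_\theta^2\leq\frac{u_\theta^2}{(1+\eta)^2(1+2\eta)^2}\leq v\leq u_\theta^2 .
\end{equation}
Bernstein's inequality holds for sampling without replacement, because the moment generating function is at most that of sampling with replacement \cite[Theorem~4]{Hoe63}. For a fixed set $E$, it gives $|\E_\Omega1_E-\E1_E|\leq\eta\E1_E+x/(\eta m)$ with probability at least $1-2e^{-x}$. Apply this to every set encoded by a word of length $s$, with $x=s\log(14N)+t$. The total failure probability is at most $\sum_{s\geq1}2e^{-t}2^{-s}=2e^{-t}$.

We have $\sum_l\omega_l=H_0$, and by \eqref{eq:budget}, $\sum_l\omega_ls_l=\sum_k(t_k+1)\epsilon_k^2\leq C_\delta H$. Hence, simultaneously for all $\theta$,
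\[
|\E_\Omega v-\E v|\leq\eta\E v+C_\delta(H\log 2N+H_0t)/m .
\]
With \eqref{eq:sandwich}, this proves \eqref{eq:sample} with $\log 2N$ in place of $\log 2m$, which suffices if $N\leq2m$.

\emph{Step 3: a second sample.} Suppose $N>2m$, and let $\Omega'$ be a uniform $m$-subset of $\mathcal Z\setminus\Omega$. Denote by $x,x',y$ the averages of $u_\theta^2$ over $\Omega$, $\Omega'$ and $\mathcal Z\setminus\Omega$, and let $b=(H\log2m+H_0t)/m$. Given $\Omega\cup\Omega'$, the set $\Omega$ is a uniform half of it. Apply Steps 1--2 to this population, with $\eta$ in place of $\delta$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:ghost}
|x-x'|\leq\eta(x+x')+C_\delta b\qquad\text{for all }\theta .
\end{equation}
By Markov's inequality, for all $\Omega$ outside an event of probability $4e^{-t}$, \eqref{eq:ghost} has conditional probability at least $1/2$. Fix such an $\Omega$ and any $\theta$. Then $x'$ has mean $y$ and variance at most $H_0y/m$. By Chebyshev's inequality, $|x'-y|\leq\eta y+H_0/(\eta m)$ with probability at least $3/4$. Some $\Omega'$ satisfies both bounds, so $|x-y|\leq7\eta y+C_\delta b$. Finally, $\E u_\theta^2$ lies between $x$ and $y$, and $y\leq2\E u_\theta^2$.
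\end{proof}

Our potentials are built from the log-determinant, which Christiano \cite{Chr14} used for a similar purpose in online learning. For $Z\succeq0$ and $\tau>0$, let
\[
\phi_\tau(Z)=\Tr(Z)/\tau-\log\det(I+Z/\tau),\qquad\text{so that}\quad0\leq\phi_\tau(Z)\leq\Tr(Z)/\tau .
\]
For symmetric $\dot Z$ and any vector $w\neq0$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:logdet}
\nabla^2\phi_\tau(Z)[\dot Z,\dot Z]=\|(\tau I+Z)^{-1/2}\dot Z(\tau I+Z)^{-1/2}\|_F^2
\geq\frac{(w^\top\dot Zw)^2}{(\tau\|w\|^2+w^\top Zw)^2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rip}}
Let $\gamma=K/(\mu^2d_1d_2)\leq1$, $\bar a_i=a_i/\sqrt{\mu d_1}$ and $\bar b_j=b_j/\sqrt{\mu d_2}$. These vectors have norm at most one, and $\sK(M)\leq K$ means that $\|P_M\bar a_i\|^2,\|Q_M\bar b_j\|^2\leq\gamma$. By \eqref{eq:Krange}, $r/\gamma\leq\mu d\leq K$.

Put $\Delta=M-M^*$ and $W=\Delta+L$. The sets $\Theta$ below depend on $M^*$ only through $T$. We may therefore rescale $M,M^*,L$ together and assume $\|\Delta\|_F^2+\|L\|_F^2=1$.

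\emph{Step 1: decomposition.} Let $M=\sum_k\sigma_ku_kv_k^\top$ be a compact SVD. Set $x_k=(I-P_{M^*})u_k$, $y_k=(I-Q_{M^*})v_k$ and $\zeta_k=(x_k;y_k)$. Then
\[
W=L_0+\sum_k\sigma_kx_ky_k^\top,
\]
where $L_0$ is the projection of $W$ onto $T$, so $\|L_0\|_F^2\leq\|W\|_F^2\leq2$. Moreover,
\begin{equation}\label{eq:xy}
\sum_k\sigma_k^2\|x_k\|^2=\|(I-P_{M^*})\Delta\|_F^2\leq1,\qquad
\sum_k(\bar a_i^\top x_k)^2=\|P_M(I-P_{M^*})\bar a_i\|^2\leq4\gamma,
\end{equation}
and likewise for $y_k$. Let $N_0$ be the sum of the terms $\sigma_kx_ky_k^\top$ with $\sigma_k>\gamma^{-1/2}$. By \eqref{eq:xy}, $\|N_0\|_F\leq\sqrt\gamma\sum_k\sigma_k^2\|x_k\|\|y_k\|\leq\sqrt\gamma$.

Consider the scales $2^{-l}\gamma^{-1/2}$ for $0\leq l\leq\lceil\frac12\log_2(r/\gamma)\rceil$. Assign each remaining $k$ to the smallest scale $s\geq\sigma_k$. Either $s\leq2\sigma_k$ or $s\leq r^{-1/2}$, so $s\sigma_k\leq2\sigma_k^2+1/r$. Let $\mathcal S$ be a nonempty set of $J\leq r$ scales containing all those used. There are at most $4\sqrt K$ possible sets $\mathcal S$, and
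\begin{equation}\label{eq:J}
\log2J\lesssim\min\{\log2r,\log\log16K\}.
\end{equation}
For $s\in\mathcal S$, let $Z_s$ be the sum of $(\sigma_k/s)\zeta_k\zeta_k^\top$ over the $k$ assigned to $s$. Let $w_{ij}^\pm=(\bar a_i;\pm\bar b_j)/2$. By \eqref{eq:xy} and $\sum_k\|\zeta_k\|^2\leq2r$,
\begin{equation}\label{eq:Z}
Z_s\succeq0,\qquad\sum_ss^2\Tr Z_s\leq6,\qquad\sum_sw^\top Z_sw\leq4\gamma\quad\text{for all }w=w_{ij}^\pm .
\end{equation}

Fix $\mathcal S$. Let $\Theta$ be the compact convex set of all $\theta=(L_0,N_0,(Z_s)_{s\in\mathcal S})$ that satisfy $L_0\in T$, $\|L_0\|_F^2\leq2$, $\|N_0\|_F^2\leq\gamma$ and \eqref{eq:Z}. Define
\begin{equation}\label{eq:u}
u_\theta(i,j)=\bar a_i^\top L_0\bar b_j+\bar a_i^\top N_0\bar b_j+\sum_ss\,(w_{ij}^+)^\top Z_sw_{ij}^+-\sum_ss\,(w_{ij}^-)^\top Z_sw_{ij}^- .
\end{equation}
This is linear in $\theta$, and it equals $\bar a_i^\top W\bar b_j$ for the $\theta$ constructed above. By \eqref{eq:Z} and Cauchy-Schwarz, each sum in \eqref{eq:u} lies in $[0,\sqrt{24\gamma}]$. Together with \eqref{eq:T}, this gives $|u_\theta|\leq8\sqrt\gamma$ on $\Theta$.

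\emph{Step 2: the potential.} Let
\[
\Psi(\theta)=\gamma\sum_{s\in\mathcal S}s^2\int_{\gamma/J}^{2\gamma}\phi_\tau(Z_s)\,d\tau .
\]
By \eqref{eq:Z}, $0\leq\Psi\leq6\gamma\log2J$. Consider a segment in $\Theta$, and let dots denote derivatives along it. Fix $w=w_{ij}^\pm$ and write $q_s=w^\top Z_sw\leq4\gamma$. Using \eqref{eq:logdet}, and then Cauchy-Schwarz with $\sum_s(\gamma/J+q_s)\leq5\gamma$,
\[
\ddot\Psi\geq\gamma\sum_s(s\dot q_s)^2\int_{\gamma/J}^{2\gamma}\frac{d\tau}{(\tau+q_s)^2}
\geq\frac\gamma6\sum_s\frac{(s\dot q_s)^2}{\gamma/J+q_s}\geq\frac1{30}\Big(\sum_ss\dot q_s\Big)^2 .
\]
Let $\Phi=C(\gamma\|L_0\|_F^2+\|N_0\|_F^2+\Psi)$. For large enough $C$, the last display and \eqref{eq:T} give $\ddot\Phi\geq8\dot u_\theta(i,j)^2$. The midpoint gap of $\Phi$ is thus at least $(u_\theta(i,j)-u_{\theta'}(i,j))^2$. So Lemma~\ref{lem:sample} applies with $g_{z,1}(\theta)=u_\theta(z)$, $g_{z,2}=g_{z,3}=0$, $H_0=64\gamma$ and $H\lesssim\gamma\log2J$.

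By \eqref{eq:J}, $H\lesssim\gamma\ell$, except possibly when $\ell=1/\gamma$. In that case we use instead the set $\Theta$ of matrices $W$ with $\|W\|_F^2\leq2$ and $\max_{i,j}|\bar a_i^\top W\bar b_j|\leq8\sqrt\gamma$, with $u_W(i,j)=\bar a_i^\top W\bar b_j$ and $\Phi=4\|W\|_F^2$. Again $H\lesssim1=\gamma\ell$.

\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:sample} with $\delta/4$ and $t=C\log n$, and take a union bound over $\mathcal S$. Multiplying \eqref{eq:sample} by $\mu^2d_1d_2=K/\gamma$ yields
\[
\big|\|\cA(W)\|^2-\|W\|_F^2\big|\leq\frac\delta2+C_\delta\frac Km(\ell\log2m+\log n).
\]
Since $\ell^2\lesssim\log n$, we have $\ell\log2m\lesssim\ell\log K+\sqrt{(m/K)\log n}$. The last term of the display is therefore at most $\delta/2$ when the constant in \eqref{eq:m} is large enough. \qed

\subsection{A lower bound without incoherence}
A second application of Lemma~\ref{lem:sample} handles arbitrary factors, at the price of ignoring their large rows. It is related to the max-norm bounds of \cite{FS11}.

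\begin{lemma}\label{lem:trunc}
Let $\delta\in(0,1)$, $K\geq\sK(M^*)$ and $m\geq C_\delta K\log n$. With probability at least $1-2n^{-2}$, both of the following hold.
\begin{enumerate}
\item[(i)] $\|\cA(L)\|^2\leq(1+\delta)\|L\|_F^2$ for all $L\in T$.
\item[(ii)] Let $L\in T$, let $D=(D_U;D_V)$ have any number of columns, and let $s,\rho>0$ satisfy $\|L\|_F\leq s$ and $\mu d\rho\|D\|_F^2\leq Ks^2$. Let $\mathcal G$ be the set of $(i,j)$ for which $\|D_U^\top a_i\|^2$, $\|D_V^\top b_j\|^2$ and $|a_i^\top Lb_j|$ are all at most $\rho$. Then $W=L+D_UD_V^\top$ satisfies
\[
\|\cA(W)\|^2\geq(1-\delta)\,\E[(a_i^\top Wb_j)^21_{\mathcal G}]-\delta s^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma~\ref{lem:sample} to the unit ball of $T$, with $u_L(i,j)=a_i^\top Lb_j$ and $\Phi=8K\|L\|_F^2$, using \eqref{eq:T} and $m\leq n^2$.

For (ii), divide $L$ and $\rho$ by $s$, and $D$ by $\sqrt s$, so that $s=1$. On $\mathcal G$ we have $|a_i^\top Wb_j|\leq2\rho$, so the claim is trivial if $\rho<\sqrt\delta/2$. If $\rho>2\sqrt K$, then $\mu d\|D\|_F^2\leq\sqrt K$, and by \eqref{eq:T} all pairs remain in $\mathcal G$ when $\rho$ is lowered to $2\sqrt K$. Rounding $\rho$ up only enlarges $\mathcal G$. It thus suffices to treat each power of two $\rho\in[\sqrt\delta/2,4\sqrt K]$, under the condition $\mu d\rho\|D\|_F^2\leq2K$.

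Let $\Theta$ consist of the pairs $(L,Z)$ with $L\in T$, $\|L\|_F\leq1$, $Z\succeq0$ and $\mu d\rho\Tr Z\leq2K$. For given $(i,j)$, put $w_\pm=(a_i;\pm b_j)/2$, $q_\pm=w_\pm^\top Zw_\pm$, and
\begin{gather*}
g_1=a_i^\top Lb_j,\qquad g_2=\min\{q_+,3\rho\},\qquad g_3=\min\{q_-,3\rho\},\\
u=\min\{|g_1+g_2-g_3|,\ 3\rho-g_2,\ 3\rho-g_3\}.
\end{gather*}
Condition (b) of Lemma~\ref{lem:sample} holds, and $0\leq u\leq3\rho\leq12\sqrt K$. For $Z=DD^\top$ we have $a_i^\top Wb_j=g_1+q_+-q_-$. Hence $u\leq|a_i^\top Wb_j|$, since $u=0$ whenever a truncation is active. Equality holds on $\mathcal G$, where $q_\pm\leq\rho$.

Take $\tau=\rho/(\mu d)$ and $\Phi=8K\|L\|_F^2+128\rho^2\phi_\tau(Z)\leq264K$. Condition (a) for $g_1$ follows from \eqref{eq:T}. By \eqref{eq:logdet}, $\phi_\tau(Z)+\log(\rho+q_\pm)$ is convex. So if $\rho+q_\pm$ takes the values $x,y$ at two points, the midpoint gap of $\phi_\tau$ there is at least
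\[
\log\frac{x+y}{2\sqrt{xy}}\geq\frac12\Big(\frac{x-y}{x+y}\Big)^2 .
\]
Truncating $x$ and $y$ at $4\rho$ does not increase the right side, and afterwards $x+y\leq8\rho$. This proves (a) for $g_2,g_3$. Lemma~\ref{lem:sample} with $t=C_\delta\log n$ and a union bound over $\rho$ complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:kurt}}\label{app:main}
We use the test direction of \cite{GJZ17}, and their combination of Hessian and gradient. That an upper isometry bound is then needed only on $T$ was observed by McRae \cite{McR26}, whose deterministic argument would also derive Theorem~\ref{thm:main} from Theorem~\ref{thm:rip}. The version below has an extra term $\xi$, which is needed for Theorem~\ref{thm:reg}.

\subsection{An auxiliary lemma}\label{app:geom}
Let $Z=(U;V)$ be arbitrary. Choose $Z^*=(U^*;V^*)$ with $U^*V^{*\top}=M^*$ and $U^{*\top}U^*=V^{*\top}V^*=\Sigma$, rotated so that $Z^{*\top}Z$ is symmetric positive semidefinite. The eigenvalues of $\Sigma$ are the $\sigma_k^*$. Let $D=(D_U;D_V)=Z-Z^*$, and define
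\begin{align*}
G_U&=D_U^\top D_U,& G_V&=D_V^\top D_V,& G&=G_U+G_V,\\
R_U&=U^{*\top}D_U,& R_V&=V^{*\top}D_V,& R&=R_U+R_V,\\
L&=U^*D_V^\top+D_UV^{*\top},& N&=D_UD_V^\top,& W&=N+\tfrac32L,\\
L'&=R_U+R_U^\top-R_V-R_V^\top,& N'&=G_U-G_V,& W'&=N'+\tfrac32L'.
\end{align*}
Here $L\in T$, and $R=Z^{*\top}Z-2\Sigma$ is symmetric with $R\succeq-2\Sigma$. At the point $Z^*+sD$, the error $UV^\top-M^*$ is $sL+s^2N$, and the imbalance $U^\top U-V^\top V$ is $sL'+s^2N'$. For a function $\varphi$, write $\mathcal D\varphi=\nabla^2\varphi(Z)[D,D]-4\ip{\nabla\varphi(Z),D}$. Differentiating at $s=1$ gives
\begin{equation}\label{eq:D}
\mathcal Df=3\|\cA(L)\|^2-4\|\cA(W)\|^2,\qquad
\mathcal D\|U^\top U-V^\top V\|_F^2=3\|L'\|_F^2-4\|W'\|_F^2 .
\end{equation}
Let $(\hat U;\hat V)=D+\frac32Z^*$ and $\hat G=\hat U^\top\hat U+\hat V^\top\hat V$. Then
\begin{equation}\label{eq:hat}
W=\hat U\hat V^\top-\tfrac94M^*,\qquad W'=\hat U^\top\hat U-\hat V^\top\hat V,\qquad\hat G=G+3R+\tfrac92\Sigma .
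\end{equation}
For symmetric $Y$, let $\xi(Y)$ be its squared Frobenius distance from the symmetric matrices of spectral norm at most $74\sigma_1^*$. Finally, let $\Lambda^2=\|L\|_F^2+\frac14\|L'\|_F^2$.

\begin{lemma}\label{lem:geom}
We have $\Lambda^2=\ip{\Sigma,G}+\|R_U\|_F^2+\|R_V\|_F^2\geq\sigma_r^*\|D\|_F^2$, and
\[
4\|W\|_F^2+\|W'\|_F^2-\xi(\hat G)\geq\tfrac{10}3\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Since $R$ is symmetric, $R_U=S_U+S_0$ and $R_V=S_V-S_0$, with $S_U,S_V$ symmetric and $S_0$ skew-symmetric. Then $\|L\|_F^2=\ip{\Sigma,G}+2\ip{S_U,S_V}+2\|S_0\|_F^2$ and $\frac14\|L'\|_F^2=\|S_U-S_V\|_F^2$. Adding these proves the first claim.

Similarly, $4\|N\|_F^2+\|N'\|_F^2=\|G\|_F^2$ and $4\ip{N,L}+\ip{N',L'}=2\ip{G,R}$. Therefore
\[
4\|W\|_F^2+\|W'\|_F^2=\|G+3R\|_F^2-9\|R\|_F^2+9\Lambda^2 .
\]
Let $\Pi$ be the spectral projector of $R$ onto the eigenvalues at most $52\sigma_1^*$. Put $\Pi'=I-\Pi$ and $\Xi=\frac43R\Pi+52\sigma_1^*\Pi'$. As $\hat G\succeq0$, $\xi(\hat G)$ is also its squared distance from $\{Y:Y\preceq74\sigma_1^*I\}$. This set contains $\Xi+\frac92\Sigma$, so $\xi(\hat G)\leq\|G+3R-\Xi\|_F^2$. The left side of the second claim is thus at least
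\begin{equation}\label{eq:cert}
9\Lambda^2-9\|R\|_F^2+2\ip{G,\Xi}+6\ip{R,\Xi}-\|\Xi\|_F^2 .
\end{equation}
In an eigenbasis of $R$ we see that $6\ip{R,\Xi}-\|\Xi\|_F^2\geq\frac{56}9\|R\Pi\|_F^2$.

Next, $R\Pi\succeq-2\Pi\Sigma\Pi$. The inequality $\|x-y\|^2\leq\frac{17}{16}\|x\|^2+17\|y\|^2$ gives $\Pi\Sigma\Pi\preceq\frac{17}{16}\Sigma+17\sigma_1^*\Pi'$. Hence $\Xi\succeq-\frac{17}6\Sigma+\frac{20}3\sigma_1^*\Pi'$. Since $\|R\Pi'\|_F^2=\|Z^{*\top}D\Pi'\|_F^2\leq2\sigma_1^*\ip{G,\Pi'}$, we obtain
\[
2\ip{G,\Xi}\geq-\tfrac{17}3\ip{\Sigma,G}+\tfrac{20}3\|R\Pi'\|_F^2 .
\]
So \eqref{eq:cert} is at least $9\Lambda^2-\frac{17}3\ip{\Sigma,G}-\frac{25}9\|R\|_F^2$. As $\|R\|_F^2\leq2\|R_U\|_F^2+2\|R_V\|_F^2$, this is at least $(9-\frac{17}3)\Lambda^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Assume the event of Theorem~\ref{thm:rip} with $\delta=1/100$. Let $(U,V)$ be a critical point with $\sK(UV^\top)\leq K$ and $\Delta=UV^\top-M^*\neq0$. Then $\cA(\Delta)\neq0$.

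Suppose first that one factor is rank deficient, say $Vz=0$ for a unit vector $z$. Rank-one matrices span $\R^{d_1\times d_2}$, so there are $x,y$ with $\ip{\cA(\Delta),\cA(xy^\top)}<0$. The second derivative of $f$ in the direction $(txz^\top,yz^\top)$ is $2\|\cA(Uzy^\top)\|^2+4t\ip{\cA(\Delta),\cA(xy^\top)}$, which is negative for large $t$.

Otherwise, there is an invertible $S$ such that $US$ and $VS^{-\top}$ have equal Gram matrices. This linear change of variables preserves $f$, and hence its critical points and strict saddles. We may thus assume $U^\top U=V^\top V$. Then $L'+N'=0$, so $W'=L'/2$, and Lemma~\ref{lem:geom} gives $\|L\|_F^2\leq\frac65\|W\|_F^2$. Since $W=\Delta+L/2$, it follows that $\|\Delta\|_F\leq2\|W\|_F$, and in particular $W\neq0$. Theorem~\ref{thm:rip}, applied with $M=M^*$ and with $M=UV^\top$, yields
\begin{equation}\label{eq:two}
\|\cA(L)\|^2\leq(1+\delta)\|L\|_F^2,\qquad\|\cA(W)\|^2\geq(1-5\delta)\|W\|_F^2 .
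\end{equation}
By \eqref{eq:D}, $\nabla^2f[D,D]=\mathcal Df\leq[3.6(1+\delta)-4(1-5\delta)]\|W\|_F^2<0$. \qed

\subsection{Proof of Proposition \ref{prop:kurt}}
The preceding proof used only \eqref{eq:two} and $\cA(\Delta)\neq0$. Apply Lemma~\ref{lem:trunc} with $\delta=1/100$ and $K=\mu rd(\nu+9h/\delta)$. Part (i) is the first bound in \eqref{eq:two}. By \eqref{eq:hat}, both $W$ and $\Delta$ have rank at most $2r$. It remains to show that $\|\cA(Y)\|^2\geq1-3\delta$ for every $Y$ of rank at most $2r$ with $\|Y\|_F=1$.

The SVD gives $Y=Y_1Y_2^\top$ with $\|Y_1\|_F^2+\|Y_2\|_F^2=2\|Y\|_*\leq3\sqrt r$. Use part (ii) for these factors, with $L=0$, $s=1$ and $\rho=3h\sqrt r/\delta$. By the moment assumption and Cauchy-Schwarz, applied to pairs of columns,
\[
\E[(a_i^\top Yb_j)^21_{\mathcal G^c}]
\leq\frac1\rho\,\E\big[\|Y^\top a_i\|^2\|Y_1^\top a_i\|^2+\|Yb_j\|^2\|Y_2^\top b_j\|^2\big]
\leq\frac{3h\sqrt r}\rho=\delta .
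\]
Hence $\|\cA(Y)\|^2\geq(1-\delta)^2-\delta\geq1-3\delta$. \qed

\section{Proof of Theorem \ref{thm:reg} (Regularized Landscape)}\label{app:reg}
We keep the notation of Appendix~\ref{app:geom}. The next lemma bounds the cost of discarding rows and columns. The discarded part of $\|W\|_F^2$ is quartic in $D$, but the term $\xi$ allows us to pay only a quadratic price.

\begin{lemma}\label{lem:mask}
Let $\mathcal I\subseteq[n_1]$ and $\mathcal J\subseteq[n_2]$ be such that $\|U^{*\top}a_i\|\leq\|D_U^\top a_i\|$ for $i\notin\mathcal I$, and $\|V^{*\top}b_j\|\leq\|D_V^\top b_j\|$ for $j\notin\mathcal J$. Let $\beta=\E[\|D_U^\top a_i\|^21_{i\notin\mathcal I}+\|D_V^\top b_j\|^21_{j\notin\mathcal J}]$. For an absolute constant $C_1\geq1$,
\[
4\,\E[(a_i^\top Wb_j)^21_{\mathcal I\times\mathcal J}]+\|W'\|_F^2\geq3.3\Lambda^2-C_1\sigma_1^*\beta .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_1=\E[a_ia_i^\top1_{i\in\mathcal I}]$ and $\Gamma_2=\E[b_jb_j^\top1_{j\in\mathcal J}]$, so that $0\preceq\Gamma_1,\Gamma_2\preceq I$. By assumption,
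\begin{equation}\label{eq:bad}
\|(I-\Gamma_1)^{1/2}U^*\|_F\leq\sqrt\beta,\qquad\|(I-\Gamma_1)^{1/2}\hat U\|_F\leq\tfrac52\sqrt\beta,
\end{equation}
and likewise for $V^*,\hat V$. Put $Y_1=\hat U^\top\Gamma_1\hat U$ and $Y_2=\hat V^\top\Gamma_2\hat V$. By \eqref{eq:hat}, the left side of the claim equals
\begin{equation}\label{eq:three}
\big(4\ip{Y_1,Y_2}+\|W'\|_F^2\big)-18\ip{U^{*\top}\Gamma_1\hat U,V^{*\top}\Gamma_2\hat V}
+\tfrac{81}4\ip{U^{*\top}\Gamma_1U^*,V^{*\top}\Gamma_2V^*}.
\end{equation}
When $\Gamma_1,\Gamma_2$ are replaced by identity matrices, \eqref{eq:three} becomes $4\|W\|_F^2+\|W'\|_F^2$ and its first term becomes $\|\hat G\|_F^2$. We compare each of the three terms with its value in that case.

By \eqref{eq:bad}, the third term changes by at most $C\sigma_1^*\beta$. For the second, write $U^{*\top}\Gamma_1\hat U=R_U+\frac32\Sigma-E_U$, where $E_U=U^{*\top}(I-\Gamma_1)\hat U$. By \eqref{eq:bad}, $\|E_U\|_*\leq\frac52\beta$ and $\|E_U\|_F\leq\frac52\sqrt{\sigma_1^*\beta}$, and the same holds on the $V$ side. Since $\|R_U\|_F,\|R_V\|_F\leq\Lambda$, the second term changes by at most $C(\Lambda\sqrt{\sigma_1^*\beta}+\sigma_1^*\beta)$.

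For the first term, consider
\[
\psi(Y)=\|Y\|_F^2-\xi(Y)=\max_{S=S^\top,\ \|S\|_2\leq74\sigma_1^*}\big(2\ip{Y,S}-\|S\|_F^2\big),
\]
which is $148\sigma_1^*$-Lipschitz in the nuclear norm. Since $Y_1,Y_2\succeq0$, in an eigenbasis of $Y_1-Y_2$ we have
\[
\xi(Y_1-Y_2)\leq\sum_k\big((Y_1+Y_2)_{kk}-74\sigma_1^*\big)_+^2\leq\xi(Y_1+Y_2).
\]
Therefore $4\ip{Y_1,Y_2}=\|Y_1+Y_2\|_F^2-\|Y_1-Y_2\|_F^2\geq\psi(Y_1+Y_2)-\psi(Y_1-Y_2)$. By \eqref{eq:hat} and \eqref{eq:bad}, $Y_1+Y_2$ and $Y_1-Y_2$ are within $C\beta$ of $\hat G$ and $W'$, respectively, in the nuclear norm. As $\|W'\|_F^2\geq\psi(W')$, the first term is at least $\|\hat G\|_F^2-\xi(\hat G)-C\sigma_1^*\beta$.

By Lemma~\ref{lem:geom}, \eqref{eq:three} is thus at least $\frac{10}3\Lambda^2-C(\Lambda\sqrt{\sigma_1^*\beta}+\sigma_1^*\beta)$. The claim follows from the inequality of arithmetic and geometric means.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
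Take $c=10^{-7}$, $\delta=1/100$, $\rho=C_1\sigma_1^*/\lambda$ and $K=\mu d\rho/\sigma_r^*=C_1\mu d\kappa/\lambda$. Then $\rho\geq10^4\alpha^2$ and $K\geq\mu\nu rd\geq\sK(M^*)$. Assume the event of Lemma~\ref{lem:trunc}, and let $Z$ be a critical point of $F$. By incoherence, $\|U^{*\top}a_i\|,\|V^{*\top}b_j\|\leq\alpha$. If $D=0$, then $UV^\top=M^*$ and $F(Z)=0$. So assume $D\neq0$, and let
\[
\mathcal I=\{i:\|D_U^\top a_i\|^2\leq\rho\},\qquad\mathcal J=\{j:\|D_V^\top b_j\|^2\leq\rho\}.
\]
These sets satisfy the conditions of Lemma~\ref{lem:mask}.

On $\mathcal I\times\mathcal J$ we have $\frac32|a_i^\top Lb_j|\leq3\alpha\sqrt\rho\leq\rho$. Also, $\mu d\rho\|D\|_F^2\leq K\Lambda^2$ by Lemma~\ref{lem:geom}. So Lemma~\ref{lem:trunc}(ii) applies to $W=\frac32L+D_UD_V^\top$ with $s=\frac32\Lambda$ and $\mathcal G=\mathcal I\times\mathcal J$. Combined with Lemma~\ref{lem:mask}, it gives
\begin{equation}\label{eq:data}
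4\|\cA(W)\|^2+\|W'\|_F^2\geq(3.3-12.3\delta)\Lambda^2-C_1\sigma_1^*\beta .
\end{equation}

We bound the penalty as in \cite{GJZ17,CL19}. Let $\varrho(x)=(\|x\|-\alpha)_+^4$, and let $x=x^*+e$ with $\|x^*\|\leq\alpha$. The number $v=(\|x\|-\alpha)_+$ satisfies $\|e\|-2\alpha\leq v\leq\|e\|$. We have $\|\nabla^2\varrho(x)\|_2\leq12v^2$ and $\ip{\nabla\varrho(x),e}\geq4v^4$. Hence
\[
\nabla^2\varrho(x)[e,e]-4\ip{\nabla\varrho(x),e}\leq12v^2\|e\|^2-16v^4\leq
\begin{cases}-\|e\|^4,&\|e\|\geq100\alpha,\\ 12\cdot10^4\alpha^2\|e\|^2,&\text{otherwise.}\end{cases}
\]
Apply this with $e=D_U^\top a_i$ and $e=D_V^\top b_j$, and average. The last term of \eqref{eq:F} then contributes to $\mathcal DF$ at most
\[
12\cdot10^4\lambda\alpha^2\|D\|_F^2-\lambda\rho\beta\leq0.012\Lambda^2-C_1\sigma_1^*\beta .
\]
Finally, $3\|\cA(L)\|^2+\frac34\|L'\|_F^2\leq3(1+\delta)\Lambda^2$ by Lemma~\ref{lem:trunc}(i). Combining these bounds with \eqref{eq:D} and \eqref{eq:data}, the terms in $\beta$ cancel, and
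\[
\nabla^2F(Z)[D,D]=\mathcal DF\leq(-0.3+15.3\delta+0.012)\Lambda^2\leq-\frac{\sigma_r^*}{10}\|D\|_F^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower} (Bad Local Minima)}\label{app:lower}
Partition $[n]$ into $r$ \emph{wide} groups of size $n/(2r)$ and $q$ \emph{narrow} groups of size $n/(2q)$. The assumptions imply $r\leq q$. Let the columns of $A=B$ be the normalized indicators of the groups. Let $M^*$ be diagonal, with the prescribed singular values at the wide indices and zeros elsewhere. Then $\mu=\nu=2$. Denoting the rows of $U,V$ by $u_x,v_y$,
\[
f(U,V)=\sum_{x,y\in[d]}\omega_{xy}\big(\ip{u_x,v_y}-M^*_{xy}\big)^2,
\]
where $\omega_{xy}>0$ if $\Omega$ meets the block formed by groups $x$ and $y$, and $\omega_{xy}=0$ otherwise.

A block with at least one wide side is missed with probability at most $e^{-m/(4qr)}\leq n^{-3}$. So with probability at least $1-2n^{-2}$, $\Omega$ meets all $2qr$ blocks with exactly one wide side, and also the first wide diagonal block. Assume this event. In particular $f(0,0)>0$.

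\emph{Unobserved rectangles.} Join a narrow row index $x$ to a narrow column index $y$ if $\omega_{xy}>0$. This bipartite graph has at most $m$ edges. Let $k=m/q$ and $s=\lfloor q\log k/(64k)\rfloor$. Since $12r\log n\leq k\leq q/64$, we have $s\geq1$ and $rs\leq q/4$. We choose, one pair at a time, disjoint row sets $S_1,\dots,S_r$ and disjoint column sets $S_1',\dots,S_r'$, all of size $s$, with no edge between $S_l$ and $S_l'$.

At each stage, at least $q/2$ indices on each side are unused, so at least $q/4$ unused columns have degree at most $4k$. A uniform $s$-subset of the unused rows avoids all neighbors of such a column with probability at least
\[
(1-16k/q)^s\geq e^{-32ks/q}\geq k^{-1/2}.
\]
Some subset therefore has at least $q/(4\sqrt k)\geq s$ unused non-neighbors, which gives the next pair.

\emph{The local minimum.} For $t>0$, let $U_0=t[1_{S_1},\dots,1_{S_r}]$ and $V_0=t[1_{S_1'},\dots,1_{S_r'}]$. The product $U_0V_0^\top$ is supported on unobserved blocks, so $f(U_0,V_0)=f(0,0)$. Since $d\leq2q$ and $s\geq q\log k/(128k)$,
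\[
\sK(U_0V_0^\top)=2d\cdot2q/s\leq1024\,m/\log k .
\]
Let $(U,V)$ be within Frobenius distance $t/2$ of $(U_0,V_0)$, and let $e^2$ be the sum of the squared norms of the wide rows of $U$ and $V$. The narrow parts of $U$ and $V$ have all $r$ singular values at least $t/2$. The blocks with exactly one wide side thus contribute at least $\omega_{\min}t^2e^2/4$ to $f$, where $\omega_{\min}>0$ is their smallest weight. Expanding the squares, the blocks with two wide sides contribute at least $f(0,0)-C_*e^2$, where $C_*=\sigma_1^*\max_{x,y}\omega_{xy}$. The remaining terms are nonnegative. For $t^2\geq4C_*/\omega_{\min}$ we conclude that $f(U,V)\geq f(U_0,V_0)$. \qed

\begin{remark}\label{rem:log}
The same instance, for any $r\leq q$, shows that the term $K\log n$ in \eqref{eq:m} is necessary. Here $\sK(M^*)=4rd$. Fix a narrow $x$ and a wide $y$. If $m\leq n^2/2$, their block is missed with probability at least $(1-\frac1{2qr})^m\geq e^{-m/(qr)}$. In that case $M^*+\varepsilon e_xe_y^\top$ has rank $r$, fits all observations, and has effective dimension at most $K=5rd$ for small $\varepsilon$. A failure probability of at most $2n^{-2}$ therefore requires $m\geq qr\log(n^2/2)\gtrsim K\log n$.
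\end{remark}

\end{document}
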